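\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\etal}{\emph{et al.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The Critical Credibility Level and the Exact Regret of\\ Upper Credible Limits in Gaussian Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At time $t$, the upper credible limit (UCL) algorithm selects the arm whose mean reward has the largest $(1-\alpha_t)$ posterior quantile. For Gaussian rewards, we determine how slowly $\alpha_t$ may decay and what regret results. Under mild regularity of the schedule, the regret is logarithmic on every instance if and only if $\log^+(t\alpha_t)=o(h(\log t))$, where $h$ is an explicit function of the tails of the prior. The function $h(L)$ has order $L^{1/2}$ for the uninformative prior and $L^{2/3}$ for every nondegenerate Gaussian prior, correlated or not. Whenever the condition holds, we compute the expected regret up to an error that tends to zero. It follows that UCL, without knowing the horizon $T$, can fall below the Lai--Robbins term by a power of $\log T$, where the sharpest earlier bounds gain a multiple of $\log\log T$. With a suitable prior it can gain any prescribed $o(\log T)$. Hence every consistent policy is eventually outperformed by some UCL algorithm on almost every instance, and on every instance if the policy is locally uniformly consistent. For the uninformative prior and the original schedule $\alpha_t=1/(Kt)$, we also prove a bound with the optimal leading constant that is uniform in time and in the instance.
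\end{abstract}

\section{Introduction}

A commuter tries a new route to work and is late three days running. How sure should she be that the route is slow before she stops trying it? If she asks for too much certainty, she wastes many mornings on bad routes. If she asks for too little, a run of bad luck may keep her off the best route for years. Her prior beliefs also matter. If she regards extremely slow routes as implausible, then one dreadful morning will not be enough to put her off.

The multi-armed bandit problem~\cite{Robbins} is the standard model for such decisions. A decision-maker repeatedly chooses among arms with unknown mean rewards, and is judged by her regret relative to the best arm. Lai and Robbins~\cite{LR} proved that the regret of a consistent policy is asymptotically at least an explicit multiple of $\log T$. For Gaussian rewards, Lai~\cite{Lai} and Katehakis and Robbins~\cite{KR} attained this constant with upper confidence bounds. Lattimore~\cite{Lattimore} attained it together with the minimax rate.

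Later work has examined the next term. Honda and Takemura~\cite{IMED} and Garivier~\etal~\cite{switch} obtained a negative term of order $\log\log T$ for semi-bounded and bounded rewards, respectively. For Gaussian rewards, the sharpest bound we know is that of Ren and Zhang~\cite{RZ}. With a known horizon, they replace the factor $2\log T$ in the Lai--Robbins term by $2\log T-3\log\log T+O(1)$. Garivier~\etal~\cite{GMS} showed that the order $\log\log T$ cannot be improved by policies that obey a logarithmic bound uniformly over instances. Salomon~\etal~\cite{SAE} studied confidence bound policies that explore too little, and Han~\etal~\cite{HKZ} gave a precise description of the regret of UCB1.

On the Bayesian side, Kaufmann~\etal~\cite{KCG} introduced Bayes-UCB, which ranks the arms by a posterior quantile of level $1-\alpha_t$. Reverdy~\etal~\cite{RSL} developed its Gaussian version, the upper credible limit (UCL) algorithm, as a model of human choice. Their main theorem concerns the uninformative prior and $\alpha_t=1/(Kt)$. Its corrected form requires $\alpha_t=1/(Kt^a)$ with $a>4/3$ and gives $4a$ times the Lai--Robbins constant. Srivastava~\etal~\cite{SRL} obtained bounds of the same kind for informative priors, with a modified index in the correlated case. Kaufmann~\cite{Kaufmann} reached the Lai--Robbins constant in exponential families for product priors, using truncated sample means and $\alpha_t=1/(t\log^c t)$ with $c\ge7$. For Thompson sampling with unknown variances, Honda and Takemura~\cite{HT} found that optimality depends on the prior.

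These analyses of quantile policies give sufficient conditions on $\alpha_t$ and upper bounds on the regret. We give a necessary and sufficient condition and an equality. The paper makes three contributions.

First, we find the critical credibility level of the UCL algorithm for a class of priors that includes the uninformative prior and all nondegenerate correlated Gaussian priors. The level depends on the tails of the prior, and it always allows $\alpha_t$ to exceed $1/t$ by more than any power of $\log t$. On one side of it we compute the regret up to $o(1)$. On the other side the regret on some instance exceeds every power of $\log T$ infinitely often.

Second, we compare UCL with other policies. With any such Gaussian prior and any $\gamma<2/3$, UCL can replace $2\log T$ by $2\log T-2(\log T)^\gamma$. On each fixed instance this is eventually smaller than the Gaussian bounds above. More generally, for any consistent policy we construct a UCL algorithm that is better by a diverging margin on almost every instance.

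Third, we return to the uninformative prior and the schedule $\alpha_t=1/(Kt)$, which the correction to~\cite{RSL} left without a guarantee. We prove a finite-time bound for it with the optimal leading constant and a negative second term.

Section II collects background. Section III defines and analyzes the algorithm, and Section IV compares it with arbitrary consistent policies. Section V concludes. The proofs are in the Appendix.

\section{Background on Gaussian multi-armed bandits}

\subsection{The task}
There are $N\ge2$ arms. Arm $i$ yields independent $\mathcal N(m_i,\sigma_s^2)$ rewards, where $\sigma_s$ is known and the \emph{instance} $m\in\real^N$ is unknown. Let $i^*$ be an optimal arm, $m^*=m_{i^*}$ and $\Delta_i=m^*-m_i$. Several arms may be optimal. If $n_i^T$ counts the selections of arm $i$ in rounds $1,\dots,T$, the cumulative expected regret is
\[
\Reg_T(m)=\sum_{i=1}^N\Delta_i\,\E[n_i^T].
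\]
All expectations are taken for a fixed instance. We write $|u|=\max_j|u_j|$, $e_i$ for the $i$th coordinate vector, $\log^+=\max\{\log,0\}$, and $\varphi$, $\Phi$ for the standard normal density and distribution function.

\subsection{Limits on performance}
A policy, which may depend on the horizon, is \emph{consistent} if $T^{-b}\Reg_T(m)\to0$ for all $m$ and all $b>0$. For such a policy and $\Delta_i>0$, the bound of~\cite{LR} reads
\[
\E[n_i^T]\ge\big(2\sigma_s^2/\Delta_i^2-o(1)\big)\log T .
\]
We will use its finite-time form~\cite[Eq.~(10)]{GMS}. For any policy, if $m'$ differs from $m$ only in coordinate $i$, then
\begin{equation}\label{eq:GMS}
\frac{(m_i'-m_i)^2}{2\sigma_s^2}\,\E_m[n_i^T]\ge\Big(1-\frac{\E_m[n_i^T]}{T}\Big)\log\frac{T}{T-\E_{m'}[n_i^T]}-\log2 .
\end{equation}
For comparison, the corrected theorem of Reverdy~\etal~\cite[Appendix~G]{RSL} states that UCL with the uninformative prior, $\alpha_t=1/(\sqrt{2\pi e}\,t^a)$ and $a>4/3$ satisfies
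\begin{equation}\label{eq:source}
\E[n_i^T]\le\frac{8a\sigma_s^2}{\Delta_i^2}\log T+o(\log T).
\end{equation}

\subsection{First passage of a Gaussian random walk}
Let $d>0$, let $S_k$ be a random walk with $S_0=0$ and $\mathcal N(d^2/2,d^2)$ steps, and let $\tau(x)=\min\{k\ge0:S_k>x\}$. Wald's identity, Lorden's inequality~\cite{Lorden} and the renewal theorem~\cite[Ch.~VIII]{Siegmund} give
\begin{equation}\label{eq:renewal}
\frac{d^2}{2}\,\E[\tau(x)]=x_++\omega(x),\qquad \sup_{x\in\real}|\omega(x)|<\infty,\qquad \lim_{x\to\infty}\omega(x)=\rho(d).
\end{equation}
Here $\rho(d)$ is the limiting mean overshoot,
\[
\rho(d)=1+\frac{d^2}{4}-\sum_{k\ge1}\Big[\frac{d}{\sqrt k}\,\varphi\Big(\frac{d\sqrt k}{2}\Big)-\frac{d^2}{2}\,\Phi\Big(-\frac{d\sqrt k}{2}\Big)\Big].
\]

\section{The UCL algorithm with general priors and credibility levels}

\subsection{The algorithm}
The algorithm takes a prior density $p$ on $\real^N$, possibly improper, and a \emph{schedule} $(\alpha_t)$. At time $t$ it computes the posterior distribution of the vector of means. It lets $Q_i^t$ be the $(1-\alpha_t)$-quantile of the $i$th marginal and selects an arm with the largest $Q_i^t$, breaking ties arbitrarily. For Gaussian and uninformative priors, this is the deterministic UCL algorithm of~\cite{RSL}.

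Put $L_t=\log(1/\alpha_t)$. We call the schedule \emph{regular} if $\alpha_1\le1/2$, $\alpha_t\to0$, and there is a constant $\kappa$ such that
\[
0\le L_{t+1}-L_t\le\kappa/t\qquad\text{for all }t .
\]
For example, $\alpha_t=1/(Kt^a)$ is regular for $K\ge2$ and $a>0$.

Let $f:[0,\infty)\to[0,\infty)$ be convex with $f(0)=0$, and put $F(x)=x+f(x)$. We say that $p$ has \emph{tail profile} $f$ if it is continuous and there are constants $a_0,c_p,C_p>0$ and $A\ge1$ such that
\begin{equation}\label{eq:tail}
c_p\,e^{-F(A|u|)}\le p(u)\le C_p\,e^{-f(a_0|u|)}\qquad\text{for all }u\in\real^N .
\end{equation}
The arms need not be independent under $p$. The uninformative prior $p\equiv1$ has profile $f=0$, as do Laplace and multivariate Student priors. Every Gaussian prior with positive definite covariance has profile $f(x)=x^2$.

The algorithm is \emph{initialized} if it spends the first $N$ rounds selecting each arm once. The uninformative prior causes this automatically. We require initialization when $\liminf_{x\to\infty}f(x)/x^2=0$. For Gaussian and lighter tails it is optional.

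Finally, define the \emph{critical function}
\begin{equation}\label{eq:h}
h(L)=\inf_{x>0}\Big\{\frac Lx+x+f(x)\Big\},\qquad L\ge0 .
\end{equation}
If $f=0$, then $h(L)=2\sqrt L$. If $f(x)=x^q$ with $q\ge1$, then $h(L)$ has order $L^{q/(q+1)}$.

The intuition for~\eqref{eq:h} is as follows, with $\sigma_s=1$. The best arm is abandoned at level $e^{-L}$ when its first $n$ rewards average about $x$ below the other means, where $nx^2/2\approx L$. This is less likely than $e^{-L}$ for two reasons. The arm is better than the others by some gap $\Delta$, which costs a factor of about $e^{-2\Delta L/x}$. The data must also overcome the prior, which costs about $e^{-f(x)}$. The function $h$ balances these costs, and its middle term reflects the constraint $n\ge1$.

\subsection{Regret analysis for general priors}
Our main result shows that this balance gives the exact boundary.

\begin{theorem}[\bit{Critical credibility level and exact regret}]\label{thm:main}
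Consider the UCL algorithm with a regular schedule and a prior $p$ with tail profile $f$.
\begin{enumerate}
\item If
\begin{equation}\label{eq:cond}
\log^+(t\alpha_t)=o\big(h(\log t)\big)\qquad\text{as }t\to\infty,
\end{equation}
then for every instance $m$ and every suboptimal arm $i$,
\begin{equation}\label{eq:expansion}
\E[n_i^T]=\frac{2\sigma_s^2}{\Delta_i^2}\Big[L_T-\frac12\log(4\pi eL_T)+\log\frac{p(m+\Delta_ie_i)}{p(m)}+\rho\Big(\frac{\Delta_i}{\sigma_s}\Big)\Big]+o(1).
\end{equation}
\item If~\eqref{eq:cond} fails, then there are an instance $m$ and a constant $c>0$ such that $\Reg_T(m)\ge\exp(c\,h(\log T))$ for infinitely many $T$.
\end{enumerate}
In particular, $\Reg_T(m)=O(\log T)$ for every $m$ if and only if~\eqref{eq:cond} holds.
\end{theorem}
\begin{proof}
Appendices A and B prove (i), and Appendix C proves (ii). The last assertion follows because $L_T=O(\log T)$ and $h(L)\ge2\sqrt L$.
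\end{proof}

Multiplying~\eqref{eq:expansion} by $\Delta_i$ and summing gives $\Reg_T(m)$ up to $o(1)$. The error term depends on the instance, the prior and the schedule.

\subsection{Uninformative and correlated Gaussian priors}

\begin{corollary}[\bit{Regret for uninformative and Gaussian priors}]\label{cor:gauss}
Let $\Delta_i>0$. For the uninformative prior put $\gamma^*=1/2$ and $P_i=0$. For the prior $\mathcal N(\mu_0,\Sigma_0)$ with positive definite $\Sigma_0=\Lambda_0^{-1}$, put $\gamma^*=2/3$ and
\[
P_i=\sigma_s^2\Big(\frac{2[\Lambda_0(\mu_0-m)]_i}{\Delta_i}-(\Lambda_0)_{ii}\Big).
\]
\begin{enumerate}
\item For $\alpha_t=1/(\sqrt{2\pi e}\,t)$,
\[
\E[n_i^T]=\frac{\sigma_s^2}{\Delta_i^2}\Big(2\log T-\log\log T-\log2+2\rho(\Delta_i/\sigma_s)\Big)+P_i+o(1).
\]
\item Let the schedule be regular, with $\alpha_t=\exp((\log t)^\gamma)/t$ for large $t$. If $0<\gamma<\gamma^*$, then
\[
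\E[n_i^T]=\frac{\sigma_s^2}{\Delta_i^2}\Big(2\log T-2(\log T)^\gamma-\log(4\pi e\log T)+2\rho(\Delta_i/\sigma_s)\Big)+P_i+o(1).
\]
If $\gamma^*\le\gamma<1$, then the regret fails to be logarithmic on some instance.
\end{enumerate}
\end{corollary}
\begin{proof}
For the Gaussian prior, $\log(p(m+\Delta_ie_i)/p(m))=\Delta_i[\Lambda_0(\mu_0-m)]_i-\Delta_i^2(\Lambda_0)_{ii}/2$. For both priors $h(L)$ has order $L^{\gamma^*}$, and for both schedules $\log L_T=\log\log T+o(1)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[\bit{Good and bad priors}]
Reverdy~\etal~\cite{RSL} suggested that good priors can make the regret sub-logarithmic and that bad priors can make it super-logarithmic. For a fixed nondegenerate Gaussian prior and the schedules they consider, Theorem~\ref{thm:main} shows that such effects are transient. In the limit the prior adds the constant $P_i$ to $\E[n_i^T]$. The larger long-run benefit of a prior is that it permits a more aggressive schedule, and this benefit does not depend on the accuracy of $\mu_0$.
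\end{remark}

\begin{remark}[\bit{Value of correlation}]
If $\mu_0=m$, then the prior saves $\sigma_s^2(\Lambda_0)_{ii}$ selections of arm $i$ in the limit. The uncorrelated prior with the same marginals saves $\sigma_s^2/(\Sigma_0)_{ii}$, which is never more. Correlation thus replaces the marginal prior variance of an arm by its conditional variance given the other arms.
\end{remark}

\subsection{A uniform bound for the uninformative prior}
Theorem~\ref{thm:main} is asymptotic. In the setting of the main theorem of~\cite{RSL}, we also have a bound for all horizons and instances at once.

\begin{theorem}[\bit{Uniform regret bound}]\label{thm:uniform}
Let $K>2$. There is a constant $C_K$, depending on $K$ alone, such that UCL with the uninformative prior and $\alpha_t=1/(Kt)$ satisfies
\[
\E[n_i^T]\le1+\frac{\sigma_s^2}{\Delta_i^2}\Big(2\log T-\Big(1-\frac1K\Big)\log\log T+C_K\Big)
\]
for every $N$, every instance, every suboptimal arm $i$ and every $T\ge3$.
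\end{theorem}
\begin{proof}
The proof is in Appendix D.
\end{proof}

This lowers the constant $8a>32/3$ in~\eqref{eq:source} to the optimal value $2$. The uniform bound of~\cite{RZ} has a better $\log\log T$ coefficient, but it needs the horizon in advance.

\section{Comparison with arbitrary consistent policies}

By the Lai--Robbins bound, a consistent policy can gain at most $o(\log T)$ on a fixed instance. Priors with light tails allow UCL to realize every gain of that order.

Call a policy \emph{locally uniformly consistent} if, for every $b>0$, $T^{-b}\Reg_T(m)\to0$ uniformly on compact sets of instances that have a unique optimal arm. This includes every policy with a bound $\Reg_T(m)\le C\sum_{\Delta_i>0}(\Delta_i+\Delta_i^{-1}\log T)$ in which $C$ does not depend on $m$.

\begin{theorem}[\bit{Improvement on any consistent policy}]\label{thm:dom}
Fix $N$ and $\sigma_s$.
\begin{enumerate}
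\item For every function $s(T)=o(\log T)$, there are a proper product prior and a regular schedule for which UCL satisfies, on every instance and for every suboptimal arm $i$,
\[
\E[n_i^T]\le\frac{2\sigma_s^2}{\Delta_i^2}\Big(\log T-s(T)-\frac12\log\log T\Big)+O(1).
\]
\item For every consistent policy $\mathcal A$, there are a proper product prior and a regular schedule for which UCL has logarithmic regret on every instance and, on Lebesgue-almost every instance,
\[
\E^{\mathcal A}[n_i^T]-\E^{\mathrm{UCL}}[n_i^T]\to+\infty\qquad\text{for every suboptimal arm }i .
\]
If $\mathcal A$ is locally uniformly consistent, this can be achieved on every instance.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix E.
\end{proof}

\begin{remark}[\bit{The role of uniformity}]
Statement (ii) implies that no consistent policy is optimal to second order among all consistent policies. There is no conflict with the lower bound of~\cite{GMS}, which assumes $\E[n_i^T]\le C\Delta_i^{-2}\log T$ with one constant for all instances. The horizon after which the gains in Corollary~\ref{cor:gauss}(ii) and Theorem~\ref{thm:dom} appear depends on the instance, and it can be very long when the gaps are small.
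\end{remark}

\section{Conclusions}
We characterized the regular schedules under which the UCL algorithm has logarithmic regret for Gaussian rewards, and we computed the regret of each of them up to a vanishing error. The prior plays two separate roles. Its tails decide how little exploration is safe, and its values at the instance and at the nearest confusing alternatives determine an additive constant.

Our results for informative priors concern long horizons. Sharp bounds for correlated priors when $T$ is comparable to $N$, the regime of the experiments in~\cite{RSL}, are not addressed here. It would also be useful to find the critical level when the reward variance is unknown or when switching between arms is costly.

\section*{Appendix}
We rescale so that $\sigma_s=1$, which changes only the constants in~\eqref{eq:tail}. The letter $\xi$ denotes a standard normal variable. We regard the rewards of each arm as drawn in advance. Let $\bar m_{j,n}$ be the average of the first $n$ rewards of arm $j$, and let $W_{j,n}=n(\bar m_{j,n}-m_j)$.

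Let $\nu_{j,n}=\mathcal N(\bar m_{j,n},1/n)$ for $n\ge1$, and let $\nu_{j,0}$ be Lebesgue measure. For a vector of counts $\bn=(n_1,\dots,n_N)$, define the probability measure
\[
\Pi_\bn(\dd u)\propto p(u)\prod_j\nu_{j,n_j}(\dd u_j).
\]
The posterior at time $t$ is $\Pi_\bn$ with $n_j=n_j^{t-1}$. Its marginals have positive densities, so $Q_j^t-y$ has the same sign as $\Pi_\bn(u_j\ge y)-\alpha_t$. Our estimates hold simultaneously for all count vectors, so we never condition on the counts.

Put $g(v)=\exp(-f(a_0|v|/N))\le1$. Since $Nf(x/N)\le f(x)$, condition~\eqref{eq:tail} gives
\begin{equation}\label{eq:prod}
p(u)\le C_p\prod_jg(u_j).
\end{equation}
We allow zero counts only if the algorithm is not initialized. In that case $g$ is integrable.

As an infimum of increasing affine functions, $h$ is concave and nondecreasing, and $h(0)=0$. Hence $h$ is subadditive and $h(L)/L$ is nonincreasing. Moreover,
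\begin{equation}\label{eq:hprop}
h(L)\ge2\sqrt L,\qquad h(L)=o(L),\qquad h(\theta L)\le\sqrt\theta\,h(L)\quad(0<\theta\le1).
\end{equation}
For the last inequality, replace $x$ by $\sqrt\theta x$ in~\eqref{eq:h} and use $F(\sqrt\theta x)\le\sqrt\theta F(x)$.

\subsection{Posterior bounds that hold for all counts}
In this appendix and the next, $c$ and $C$ are positive constants that may depend on the instance, the prior and the schedule, and may change from line to line.

Fix an instance with a suboptimal arm. Choose $\delta\in(0,1/2]$ such that every positive gap is at least $4\delta$. Define
\[
B_j=[m_j-\delta,m_j+\delta],\qquad X_{j,n}=\frac{\int_{B_j^c}g\,\dd\nu_{j,n}}{\nu_{j,n}(B_j)} .
\]
Bounding a posterior by the likelihood of a neighborhood of the truth goes back to Schwartz~\cite{Schwartz}. Moments of an inverse posterior probability were used by Agrawal and Goyal~\cite{AG} to analyze Thompson sampling. The next lemma measures how much more than a first moment is available.

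\begin{lemma}\label{lem:moment}
There is $\eta>0$ such that the function $\Psi(x)=x\exp(\eta h(\log^+x))$ satisfies $\E[\Psi(X_{j,n})]\le Ce^{-cn}$ for all $j$ and $n$.
\end{lemma}
\begin{proof}
If $n=0$ is allowed, then $X_{j,0}$ is a finite constant. Let $n\ge1$, $x=|\bar m_{j,n}-m_j|$ and $y=\sqrt n\,x$, so that $y$ has the law of $|\xi|$. Write $\nu=\nu_{j,n}$ and $X=X_{j,n}$.

If $x\le\delta$, then $\nu(B_j)\ge\PP(0\le\xi\le\delta)$. So $X$ is bounded and $\Psi(X)\le C\nu(B_j^c)$. This case contributes at most
\[
C\,\E[\nu(B_j^c)]=C\,\PP\big(\sqrt{2/n}\,|\xi|>\delta\big)\le Ce^{-n\delta^2/4}.
\]

Suppose $x>\delta$. Integrate over the points of $B_j$ that are at least $\delta/2$ from $m_j$ and on the same side as $\bar m_{j,n}$. This gives
\[
\nu(B_j)\ge\frac{\delta\sqrt n}{2}\,\varphi\Big(y-\frac{\delta\sqrt n}2\Big)\ge c\exp\Big(-\frac{y^2}2+\frac{3\delta nx}8\Big).
\]
If $x\ge4|m_j|$, then every $v$ within $x/2$ of $\bar m_{j,n}$ has $|v|\ge x/4$. Smaller values of $x$ can be absorbed in the constant. Hence, for some $\theta\in(0,1]$,
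\[
\int g\,\dd\nu\le Ce^{-f(\theta x)}+2e^{-y^2/8}.
\]
Now $nx=y^2/x$, $nx\ge x$ and $nx\ge n\delta$, so $3nx\ge y^2/x+x+n\delta$. Also,
\[
\frac{y^2}x+x+f(\theta x)\ge\theta\Big(\frac{y^2}{\theta x}+F(\theta x)\Big)\ge\theta h(y^2),
\]
and $y^2\ge c\,h(y^2)$ because $y\ge\delta$. Together these bounds give a constant $c'>0$ with
\[
X\le C\exp\big(y^2/2-c'h(y^2)-c'n\big).
\]
In particular $h(\log^+X)\le h(y^2)+C$. Take $\eta=c'/2$ and use $h(y^2)\ge2y$. Then $\Psi(X)\le C\exp(y^2/2-c'y-c'n)$, and integrating against the density $2\varphi(y)$ finishes the proof.
\end{proof}

Let $Z_j=\max\{1,\sup_nX_{j,n}\}$ and $H=\prod_jZ_j$. The $Z_j$ are independent, and $\Psi(Z_j)\le1+\sum_n\Psi(X_{j,n})$. Since $h$ is subadditive, $\Psi$ is submultiplicative on $[1,\infty)$. Therefore
\begin{equation}\label{eq:H}
\E[H]\le\E[\Psi(H)]<\infty .
\end{equation}
We have $\int g\,\dd\nu_{j,n}\le2Z_j\nu_{j,n}(B_j)$, and $p$ is bounded below on compact sets. With~\eqref{eq:prod}, this shows that the normalizing constant of $\Pi_\bn$ lies between $c\prod_j\nu_{j,n_j}(B_j)$ and $CH\prod_j\nu_{j,n_j}(B_j)$. Treating the numerator in the same way, we obtain for all $\bn$ and $j$
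\begin{align}
\Pi_\bn(u_j\in J)&\le C_1\frac H{Z_j}\,\frac{\int_Jg\,\dd\nu_{j,n_j}}{\nu_{j,n_j}(B_j)}&&\text{for Borel }J\subset\real,\label{eq:up}\\
\Pi_\bn(u_j\in J)&\ge\frac{c_1}H\,\frac{\nu_{j,n_j}(J)}{\nu_{j,n_j}(B_j)}&&\text{for Borel }J\subset[-|m|-1,|m|+1].\label{eq:low}
\end{align}

\subsection{Proof of the regret expansion}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We trap $n_i^T$ between two first passage times of a random walk. The last step adapts the method of Pollak and Siegmund~\cite{PS} and Lai and Siegmund~\cite{LS} for the expected sample size of sequential tests.

Write $L=L_T$, $\Delta=\Delta_i$, $I=\Delta^2/2$ and $r=p(m+\Delta e_i)/p(m)$. Regularity, \eqref{eq:cond} and~\eqref{eq:hprop} give
\begin{equation}\label{eq:Lorder}
(1-o(1))\log t\le L_t\le C+\kappa\log t .
\end{equation}

\emph{Step 1: the best arm is underestimated for an integrable time.}
Let $V_0$ be the number of times $t\ge1$ with $\alpha_t>c_1/H$, and let $V=V_0+N$. By~\eqref{eq:low} with $J=B_{i^*}$,
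\begin{equation}\label{eq:V}
Q_{i^*}^t\ge m^*-\delta\qquad\text{for all }t>V.
\end{equation}
If $V_0\ge1$, then $\alpha_{V_0}>c_1/H$, so~\eqref{eq:cond} gives
\[
\log V_0\le\log H+\tfrac\eta2\,h(\log V_0)+C .
\]
Since $h$ is sublinear, it follows that $\log V_0\le2\log H+C$. Substituting this on the right and using subadditivity gives $V_0\le C\Psi(H)$. By~\eqref{eq:H}, $\E[V]<\infty$.

\emph{Step 2: rare events can be ignored.}
Let $Y_n=C_1(H/Z_i)X_{i,n}$. Independence and Lemma~\ref{lem:moment} give $\E[Y_n]\le Ce^{-c_0n}$ for some $c_0>0$. By~\eqref{eq:up} and~\eqref{eq:V},
\begin{equation}\label{eq:Y}
\text{if the $(n+1)$st selection of arm $i$ occurs at a time $t>V$, then }\alpha_t\le Y_n .
\end{equation}
That selection cannot occur before time $n+1$. Markov's inequality therefore gives
\[
\PP(n_i^T>n)\le\PP(V>n)+Ce^{L-c_0n}.
\]
Summing over $n\ge M=\lceil2L/c_0\rceil$ shows that $\E[(n_i^T-M)_+]\to0$. Consequently,
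\begin{equation}\label{eq:rare}
\E[n_i^T\mathbf 1_{E_T}]\to0\qquad\text{whenever }\PP(E_T)=o(1/L).
\end{equation}

\emph{Step 3: a typical event.}
Put $n_\pm=\lfloor L/I\pm L^{0.6}\rfloor$. Let $G_1$ be the event that
\[
|W_{j,n}|\le L^{0.05}\sqrt n\quad(\text{all }j,\ 1\le n\le T),\qquad |W_{i,n}-W_{i,n_-}|\le L^{0.35}\quad(n_-\le n\le n_+).
\]
We use the maximal inequality $\PP(\max_{n\le k}|W_{j,n}|>x)\le2e^{-x^2/(2k)}$, on dyadic blocks for the first condition. It gives $\PP(G_1^c)\le CL\exp(-cL^{0.1})$. Let
\[
G=G_1\cap\{H\le L^2,\ V\le n_-,\ Y_{n_-}\le e^{-c_0n_-/2}\}.
\]
Since $H$ and $V$ are integrable, $\PP(G^c)=o(1/L)$.

In Steps 4--6 we work on $G$ and take $T$ large. All error terms there are uniform on $G$.

\emph{Step 4: the indices at late times.}
By~\eqref{eq:Y}, if the $(n_-+1)$st selection of arm $i$ occurs at time $t$, then $L_t\ge c_0n_-/2$. By~\eqref{eq:Lorder}, there is a constant $b\in(0,1)$ such that
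\begin{equation}\label{eq:late}
\text{arm $i$ is selected at most $n_-$ times before time }T^b .
\end{equation}

Suppose $L^6\le n_j\le T$. Then $|\bar m_{j,n_j}-m_j|\le L^{-2}/2$ and $\nu_{j,n_j}(B_j)\ge1/2$. So~\eqref{eq:up} gives
\[
\Pi_\bn(|u_j-m_j|\ge L^{-2})\le CL^2e^{-L^2/8}<\alpha_T .
\]
Since $\alpha_T\le\alpha_t\le1/2$ for $t\le T$, we conclude that
\begin{equation}\label{eq:settled}
|Q_j^t-m_j|\le L^{-2}\qquad\text{whenever }t\le T\text{ and }n_j^{t-1}\ge L^6 .
\end{equation}

Call a round \emph{settled} if the arm selected in it has at least $L^6$ earlier selections. In a settled round, every index is at most $m^*+L^{-2}$. At most $N\lceil L^6\rceil$ rounds are not settled. So there are settled rounds
\[
t_1\in[T^b/2,T^b]\qquad\text{and}\qquad t_2\in[T-N\lceil L^6\rceil,T].
\]
Since $t_1>V$, \eqref{eq:V} and~\eqref{eq:settled} show that the arm selected at $t_1$ has mean at least $m^*-\delta-L^{-2}$. It is therefore optimal. Applying~\eqref{eq:settled} to it gives
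\begin{equation}\label{eq:top}
\max_jQ_j^t\ge m^*-L^{-2}\qquad(t_1\le t\le T).
\end{equation}

We also claim that
\begin{equation}\label{eq:all}
n_j^{t_1-1}\ge\sqrt L\qquad\text{for all }j.
\end{equation}
Suppose $n=n_j^{t_1-1}<\sqrt L$, and let $J=[m^*+\delta,m^*+2\delta]$. If $n=0$, then $\nu_{j,n}(J)/\nu_{j,n}(B_j)=1/2$. If $n\ge1$, this ratio is at least $ce^{-C\sqrt L}$, because $n(v-\bar m_{j,n})^2\le Cn+2L^{0.1}$ for $v\in J$. By~\eqref{eq:low}, the posterior probability of $u_j\in J$ at time $t_1$ is at least $cL^{-2}e^{-C\sqrt L}$. By~\eqref{eq:Lorder}, this exceeds $\alpha_{t_1}$. Then $Q_j^{t_1}\ge m^*+\delta$, which is impossible in a settled round.

\emph{Step 5: the posterior tail of arm $i$.}
Suppose that $\sqrt L\le n_j\le T$ for all $j$, that $n=n_i\le n_+$, and that $|y-m^*|\le L^{-2}$. Then $|\bar m_{j,n_j}-m_j|\le L^{-0.2}$ for all $j$. So the probability measure $\bigotimes_j\nu_{j,n_j}$ concentrates at $m$ as $T\to\infty$.

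Conditioned on $u_i\ge y$, the same measure concentrates at $m+\Delta e_i$. Indeed, for $\epsilon>0$ the conditional probability of $u_i\ge y+\epsilon$ is at most $\exp(-n\epsilon(y-\bar m_{i,n}))$. Both statements hold uniformly over the stated ranges. Since $p$ is bounded, continuous and positive,
\[
\Pi_\bn(u_i\ge y)=(r+o(1))\,\Phi\big(-\sqrt n(y-\bar m_{i,n})\big).
\]
Let $S_n=nI-\Delta W_{i,n}$, a random walk with $\mathcal N(\Delta^2/2,\Delta^2)$ steps. Since $\Phi(-z)\sim\varphi(z)/z$ and $nL^{-2}\to0$,
\begin{equation}\label{eq:laplace}
-\log\Pi_\bn(u_i\ge y)=S_n+\frac{W_{i,n}^2}{2n}+\frac12\log(2\pi n\Delta^2)-\log r+o(1).
\end{equation}
The right side is $nI+O(L^{0.55})$. Hence
\begin{equation}\label{eq:early}
-\log\Pi_\bn(u_i\ge y)\le L-1\qquad\text{if }n<n_- .
\end{equation}
For $n_-\le n\le n_+$, the definition of $G_1$ gives $W_{i,n}^2/n-W_{i,n_-}^2/n_-=O(L^{-0.1})$, and $n\Delta^2\sim2L$. Define
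\[
\beta=L-\frac12\log(4\pi L)+\log r-S_{n_-}-\frac{W_{i,n_-}^2}{2n_-}.
\]
Then~\eqref{eq:laplace} becomes
\begin{equation}\label{eq:window}
-\log\Pi_\bn(u_i\ge y)=L+(S_n-S_{n_-})-\beta+o(1)\qquad\text{if }n_-\le n\le n_+ .
\end{equation}

\emph{Step 6: two first passage times.}
Fix $\epsilon>0$ and let
\[
\tau_\pm=\min\{n\ge n_-:S_n-S_{n_-}>\beta\pm\epsilon\}.
\]
On $G_1$ we have $\beta\sim IL^{0.6}$ and $S_{n_+}-S_{n_-}\sim2IL^{0.6}$, so $\tau_-\le\tau_+\le n_+$. We claim that on $G$,
\begin{equation}\label{eq:sandwich}
\tau_-\le n_i^T\le\tau_+ .
\end{equation}

Suppose arm $i$ is selected at a time $t\le T$ after exactly $\tau_+$ earlier selections. Then $t\ge T^b\ge t_1$ by~\eqref{eq:late}, so Step 5 applies by~\eqref{eq:all}. By~\eqref{eq:top}, $-\log\Pi_\bn(u_i\ge m^*-L^{-2})\le L_t\le L$. But~\eqref{eq:window} shows that this quantity is at least $L+\epsilon-o(1)$. This contradiction proves the upper bound.

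At time $t_2$, the count $n=n_i^{t_2-1}$ lies in $[\sqrt L,n_+]$, and $Q_i^{t_2}\le m^*+L^{-2}$. By regularity,
\[
-\log\Pi_\bn(u_i\ge m^*+L^{-2})\ge L_{t_2}=L-o(1).
\]
Then~\eqref{eq:early} forces $n\ge n_-$, and~\eqref{eq:window} gives $S_n-S_{n_-}>\beta-\epsilon$. Thus $n_i^T\ge n\ge\tau_-$.

\emph{Step 7: expectations.}
The variable $\beta$ is independent of the steps of $S$ after $n_-$. It satisfies $\E[\beta^2]=O(L^2)$ and
\[
\E[\beta]=L-\tfrac12\log(4\pi L)+\log r-n_-I-\tfrac12 .
\]
It tends to infinity uniformly on $G_1$, and $\E[|\beta|\mathbf 1_{G_1^c}]\to0$ by the Cauchy--Schwarz inequality. Applying~\eqref{eq:renewal} conditionally on $\beta$ gives
\[
I\,\E[\tau_\pm]=L-\tfrac12\log(4\pi eL)+\log r+\rho(\Delta)\pm\epsilon+o(1).
\]
The Chernoff bound $\PP(S_k\le x)\le e^{x/2-k\Delta^2/8}$ implies $\E[\tau_\pm^2]=O(L^2)$. Therefore
\[
\E[\tau_\pm\mathbf 1_{G^c}]\le n_+\PP(G^c)+\big(\E[\tau_\pm^2]\,\PP(G_1^c)\big)^{1/2}\to0 .
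\]
Combining this with~\eqref{eq:rare} and~\eqref{eq:sandwich}, we get $\E[\tau_-]-o(1)\le\E[n_i^T]\le\E[\tau_+]+o(1)$. Since $\epsilon$ is arbitrary, \eqref{eq:expansion} follows.
\end{proof}

\subsection{Proof that the critical level cannot be exceeded}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If~\eqref{eq:cond} fails, there is $\zeta>0$ such that
\[
L_T\le\lambda:=\log T-\zeta h(\log T)
\]
for infinitely many $T$. We consider only such $T$. Then $\lambda\sim\log T$, and $\alpha_t\ge e^{-\lambda}$ for all $t\le T$.

Take $m=(\delta,0,\dots,0)$, where $0<\delta\le1/(10A)$ will be chosen at the end. In this proof, the constants $c,C,C_2,C_3$ and $k_1$ do not depend on $\delta$ or $T$. The meaning of ``$T$ large'' may depend on $\delta$. We construct an event on which arm $1$ is abandoned.

\emph{Step 1: the other arms.}
Let $E_0$ be the event that $|\bar m_{j,n}|\le\delta/2$ for all $j\ge2$ and $n\ge1$. It has positive probability. To see this, require the first $n_0$ rewards of each such arm to lie in $[-\delta/4,\delta/4]$, and require $|W_{j,n_0+l}-W_{j,n_0}|\le\delta n_0/4+\delta l/2$ for all $l$. The two requirements are independent, and the second has positive probability for large $n_0$ by the strong law.

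On $E_0$, and for $n_1\ge1$, consider the box
\[
B=[\bar m_{1,n_1}-1,\bar m_{1,n_1}+1]\times[-1,1]^{N-1}.
\]
Its $j$th side has $\nu_{j,n_j}$-measure at least $1/3$. Put $D=F(A(|\bar m_{1,n_1}|+1))$, so that $p\ge c_pe^{-D}$ on $B$. Together with~\eqref{eq:prod}, this gives
\begin{equation}\label{eq:conv}
\Pi_\bn(u_j\in J)\le C_2e^D\nu_{j,n_j}(J),\qquad \Pi_\bn(B)\ge e^{-D}/C_2 .
\end{equation}

\emph{Step 2: parameters.}
Let $x_0$ solve $x_0F(2Ax_0)=\delta\lambda$, and put $w=F(2Ax_0)=\delta\lambda/x_0$. Then $x_0\to\infty$ and $w=o(\lambda)$. Since $w\ge2x_0$, we also have $w\ge\sqrt{2\delta\lambda}$ and $2\lambda/x_0^2\ge40$.

Every $v>0$ satisfies $F(v)\ge w$ or $2A\delta\lambda/v\ge w$. By~\eqref{eq:hprop},
\begin{equation}\label{eq:w}
w\le h(2A\delta\lambda)\le\sqrt{2A\delta}\;h(\log T).
\end{equation}
Define
\[
n=\lceil2\lambda/x_0^2\rceil,\qquad x=\delta+\sqrt{2(\lambda+2w)/n}.
\]
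For large $T$ we have $0.9\le x/x_0\le1.1$, $n\le\lambda$ and $F(A(x+2))\le w$. Moreover,
\begin{equation}\label{eq:cost}
\frac{n(x-\delta)^2}2=\lambda+2w,\qquad\frac{n(x+\delta)^2}2=\lambda+2w+2nx\delta\le\lambda+7w .
\end{equation}

Under a correlated prior, bad rewards from arm $1$ can lower the other indices as well. To prevent this, we first make the algorithm sample another arm often enough. If the algorithm is initialized and $10w/x^2\le1$, put $k=0$. Otherwise put $k=\max\{k_1,\lceil10w/x^2\rceil\}$, where the integer $k_1$ is fixed in Step 3.

In the second case $w/x^2\ge c$, because either $10w/x^2>1$ or $f$ grows at least quadratically. So in both cases $k\le Cw/x^2$, and $k/n\to0$. Let $E_1$ be the event that
\[
\bar m_{1,n}\in[-x-1,-x]\qquad\text{and, if }k\ge1,\qquad\bar m_{1,k}\in[-3,-2].
\]

\emph{Step 3: on $E_0\cap E_1$ we have $n_1^T\le n$.}
Suppose first that $k\ge1$. When $n_1=k$, \eqref{eq:conv} gives $\Pi_\bn(u_1\ge-1)\le Ce^{-k/2}$ and $\Pi_\bn(u_2\ge-1)\ge c$. A regular schedule tends to zero at most polynomially fast. We can therefore fix $k_1$ so that
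\[
Ce^{-k/2}<\alpha_t<c\qquad\text{whenever }k\ge k_1\text{ and }k<t\le Nk .
\]
At such times, if $n_1=k$, then $Q_1^t<-1\le Q_2^t$. So the $(k+1)$st selection of arm $1$ cannot occur by time $Nk$, and some other arm has at least $k$ selections before it occurs.

Now suppose that the $(n+1)$st selection of arm $1$ occurs at a time $t\le T$. By the preceding paragraph, or by initialization if $k=0$, some arm $j\ge2$ then has $n_j\ge\max\{1,10w/x^2\}$. Also, \eqref{eq:conv} holds with $D\le w$.

If $t\le\lambda^3$, then $L_t=O(\log\lambda)$. For large $T$,
\[
\Pi_\bn(u_1\ge-x/2)\le C_2e^{w-\lambda/4}<\alpha_t,\qquad
\Pi_\bn(u_j\le-x/2)\le C_2e^{w-n_jx^2/9}\le C_2e^{-x^2/90}<\tfrac12 .
\]
Thus $Q_1^t<-x/2\le Q_j^t$.

If $t>\lambda^3$, then some arm $l\ge2$ has $n_l\ge\lambda^2$. By~\eqref{eq:cost}, for large $T$,
\[
\Pi_\bn(u_1\ge-\delta)\le C_2e^{-\lambda-w}<\alpha_t,\qquad
\Pi_\bn(u_l\le-\delta)\le C_2e^{w-\lambda^2\delta^2/8}<\tfrac12 .
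\]
Thus $Q_1^t<-\delta\le Q_l^t$. Both cases contradict the selection of arm $1$.

\emph{Step 4: the probability of $E_1$.}
The condition on $\bar m_{1,k}$ has probability at least $e^{-8k}$. Put $\bar z=n(x+\delta)/\sqrt{n-k}$. Given first $k$ rewards that meet this condition, the condition on $\bar m_{1,n}$ asks a standard normal variable to lie in an interval of length at least $1$. The upper endpoint of that interval lies in $[-\bar z,0]$. So its conditional probability is at least $\varphi(\bar z+1/\bar z)/\bar z$.

By~\eqref{eq:cost} and $k\le Cw/x^2$,
\[
\bar z^2/2\le(\lambda+7w)(1+2k/n)\le\lambda+Cw .
\]
Since $\log\lambda=o(w)$, we obtain $\PP(E_1)\ge e^{-\lambda-C_3w}$ for large $T$. The events $E_0$ and $E_1$ are independent. By Step 3 and~\eqref{eq:w},
\[
\Reg_T(m)\ge\delta(T-n)\PP(E_0)\PP(E_1)\ge\frac{\delta\,\PP(E_0)}2\exp\Big(\big(\zeta-C_3\sqrt{2A\delta}\big)h(\log T)\Big).
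\]
Choosing $\delta$ with $C_3\sqrt{2A\delta}\le\zeta/2$ completes the proof.
\end{proof}

\subsection{Proof of the uniform bound}
\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Here constants depend only on $K$. Write $\Delta=\Delta_i$. Let $z_t=\Phi^{-1}(1-1/(Kt))\ge z_1>0$ and $w_t=\E[(\xi-z_t)_+^2]$.

The relation $\Phi(-z)\sim\varphi(z)/z$ gives $z_t^2=2\log t-\log\log t+O(1)$ for $t\ge3$. The inequality $\Phi(-z-v)\le e^{-zv}\Phi(-z)$ for $v\ge0$ gives $w_t\le2/(Ktz_t^2)$. Hence
\begin{equation}\label{eq:wt}
tw_t\le\frac C{z_t^2},\qquad\sum_{t\le T}w_t\le\frac1K\log\log T+C .
\end{equation}
As in~\cite{RZ}, a union bound shows that for $\epsilon>0$,
\begin{equation}\label{eq:union}
\PP\Big(\exists k\ge1:\ \bar m_{i^*,k}+\frac{z_t}{\sqrt k}\le m^*-\epsilon\Big)\le\sum_{k\ge1}\PP(\xi\ge z_t+\epsilon\sqrt k)\le\frac{w_t}{\epsilon^2}.
\end{equation}

Let $1\le n<T$. If $n_i^T>n$, then for some $t\in(n,T]$ and some $k\ge1$, the inequality
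\[
\bar m_{i,n}+z/\sqrt n\ge\bar m_{i^*,k}+z/\sqrt k
\]
holds with $z=z_t$. It is affine in $z$, so it also holds with $z=z_n$ or with $z=z_T$. Condition on $\bar m_{i,n}$, which has the law of $m_i+\xi/\sqrt n$, and apply~\eqref{eq:union} at both values. This gives
\[
\E[n_i^T]\le1+\E\Big[\sum_{1\le n<T}q_n\Big].
\]
Here, with $y_n=\Delta\sqrt n$ and $U=(\xi+z_T)_+$, we set $q_n=1$ if $y_n\le U$, and otherwise
\[
q_n=\min\Big\{1,\ \frac{nw_T}{(y_n-U)^2}+\frac{nw_n}{(y_n-U+z_T-z_n)^2}\Big\}.
\]

First consider the $n$ with $y_n>2U$. Since $(1-v)^{-2}\le1+6v$ for $0\le v\le1/2$,
\[
\Delta^2q_n\le4w_T+w_n+6w_nU/y_n .
\]
We have $w_n\le C/n$, and $\sum_{n>v}n^{-3/2}\le3/\sqrt v$ for all $v>0$. So the terms $6w_nU/y_n$ sum to at most $C$. By~\eqref{eq:wt}, these $n$ contribute at most $\Delta^{-2}(K^{-1}\log\log T+C)$.

Next consider the $n$ with $U<y_n\le2U$. By~\eqref{eq:wt}, the first fraction in $q_n$ is at most $C/(z_T^2(y_n-U)^2)$. The second fraction obeys the same bound if $z_n\ge z_T/2$, and it is at most $C/z_T^2$ otherwise. So whenever $y_n\le2U$ we have $q_n\le q(y_n)$, where
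\[
q(y)=\min\Big\{1,\frac C{z_T^2(y-U)_+^2}\Big\}+\frac C{z_T^2}
\]
and $C/0=\infty$. The function $q$ is nonincreasing, so
\[
\sum_{n:\,y_n\le2U}q_n\le\frac1{\Delta^2}\int_0^{2U}2y\,q(y)\,\dd y\le\frac1{\Delta^2}\Big(U^2+\frac{CU}{z_T}+\frac{CU^2}{z_T^2}\Big).
\]
Since $\E[U^2]\le z_T^2+1$, the expectation is at most $\Delta^{-2}(2\log T-\log\log T+C)$. Adding the two contributions proves the theorem.
\end{proof}

\subsection{Proof of the comparison with consistent policies}
\begin{proof}[Proof of Theorem~\ref{thm:dom}]
For (i), we may assume $s\ge1$. Define
\[
\varepsilon(y)=\min\Big\{\frac12,\ \sup_{T\ge\max\{2,e^y\}}\frac{s(T)}{\log T}\Big\},\qquad \Gamma(L)=\int_0^L\varepsilon(y)\,\dd y .
\]
The function $\varepsilon$ is positive and nonincreasing, and it tends to zero. So $\Gamma(L)=o(L)$, and $\Gamma(\log T)\ge s(T)$ for large $T$. The schedule given by $L_t=\log(2t)-\Gamma(\log t)$ is regular.

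Let $M(x)=\sup(\{0\}\cup\{L>0:L/\Gamma(L)\le x^2\})$, which is finite and nondecreasing. Put
\[
f(x)=x^2+\int_0^{2x}M(v)\,\dd v,\qquad p(u)\propto\prod_je^{-f(|u_j|)} .
\]
Then $f$ is convex, $f(0)=0$, and $f(x)\ge M(x)$ for $x\ge1$. The prior is proper. It has tail profile $f$, because $Nf(x)\le f(Nx)$.

If $x^2<L/\Gamma(L)$, then $L/x\ge\sqrt{L\Gamma(L)}$. Otherwise $x\ge1$, and $f(x)\ge M(x)\ge L\ge\sqrt{L\Gamma(L)}$. Hence $h(L)\ge\sqrt{L\Gamma(L)}$ and $\Gamma=o(h)$. So~\eqref{eq:cond} holds, and~\eqref{eq:expansion} proves (i).

For (ii), let $m^{i,k}$ be the instance $m$ with its $i$th coordinate replaced by $m^*+1/k$. Let $T_k(m)$ be the least positive integer such that the regret of $\mathcal A$ satisfies
\[
\Reg_T(m^{i,k})\le T^{1/k}\qquad\text{for all }i\text{ and all }T\ge T_k(m).
\]
This is a measurable function of $m$, and it is finite by consistency.

Choose strictly increasing integers $\hat T_k\ge(2k)^k$ such that $\{m:T_k(m)>\hat T_k\}$ has standard Gaussian measure at most $2^{-k}$. By the Borel--Cantelli lemma, almost every $m$ satisfies
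\begin{equation}\label{eq:BC}
T_k(m)\le\hat T_k\qquad\text{for all large }k .
\end{equation}
If $\mathcal A$ is locally uniformly consistent, then $\sup_{|m|\le k}T_k(m)$ is finite. In that case we also take $\hat T_k$ to be at least this supremum, and~\eqref{eq:BC} holds for every $m$.

Define $s(T)=k^{-1/2}\log T$ for $\hat T_k\le T<\hat T_{k+1}$. Then $s(T)=o(\log T)$. Fix an instance satisfying~\eqref{eq:BC} and a suboptimal arm $i$, and put $I=\Delta_i^2/2$. We claim that for large $T$,
\begin{equation}\label{eq:lb}
I\,\E_m^{\mathcal A}[n_i^T]\ge\log T-s(T).
\end{equation}

Let $\hat T_k\le T<\hat T_{k+1}$ with $k$ large. We may assume $I\,\E_m^{\mathcal A}[n_i^T]\le\log T$, and then $\E_m^{\mathcal A}[n_i^T]/T\le1/k$. Under $m'=m^{i,k}$, every arm other than $i$ has gap at least $1/k$. So
\[
T-\E_{m'}^{\mathcal A}[n_i^T]\le kT^{1/k}\le T^{2/k}.
\]
Also $\log2\le(\log T)/k$. Inequality~\eqref{eq:GMS} now gives
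\[
I\,\E_m^{\mathcal A}[n_i^T]\ge\Big(1+\frac1{k\Delta_i}\Big)^{-2}\Big(1-\frac4k\Big)\log T\ge\big(1-k^{-1/2}\big)\log T
\]
for large $k$, which is~\eqref{eq:lb}. Apply (i) with this function $s$. The difference in (ii) is then at least $\Delta_i^{-2}\log\log T-O(1)$, which tends to infinity.
\end{proof}

\end{document}
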